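# The Complexity of Relative-Error Estimation for Friedkin-Johnsen Opinion Quantities and Diagonally Dominant Quadratic Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sublinear algorithms for the Friedkin-Johnsen (FJ) model estimate opinion-based quantities within an additive error $\epsilon n$, which can exceed the quantities themselves. We determine the cost of relative error on undirected networks whose internal opinions lie in $[0,1]$ and have variance bounded below by a known constant. Let $\kappa$ be a known bound on the normalized condition number of the FJ system; for unweighted graphs, a constant times the arboricity suffices. We estimate the polarization-disagreement index within a factor $1\pm\epsilon$ in expected time $O(\kappa\log\kappa/\epsilon^2)$. For sufficiently large networks we prove a matching worst-case lower bound, including the logarithm. Polarization alone has complexity $\widetilde\Theta(\kappa^2/\epsilon^2)$.

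Both algorithms rest on an exact sampler that draws a random walk segment in proportion to its squared sum. More generally, given random walk access to a symmetric diagonally dominant matrix $\mathbf M$ and diagonally scaled length-squared sampling access to $b$ in its range, the sampler estimates $b^\top\mathbf M^+b$ to relative error in time $\widetilde O(\kappa/\epsilon^2)$, independently of the dimension. If $\mathbf M$ is nonsingular with nonpositive off-diagonal entries, the time is $O(\kappa\log\kappa/\epsilon^2)$, which is optimal.

## 1 Introduction

The Friedkin-Johnsen model [2] is a standard tool for measuring how a network divides its members. Its most studied measures are polarization, disagreement, and their sum, the polarization-disagreement (P-D) index. The index is the objective of the network design and link recommendation problems in [1, 3, 4].

Neumann, Dong and Peng [6] and Sun, Sun, Zhou and Zhang [1] estimate these quantities without reading the whole network. Both papers report relative errors in their experiments, but their theorems for these quantities give an additive error $\epsilon n$. The difference matters even for ordinary inputs. On any unweighted $d$-regular graph with independent uniform opinions, the expected index is $O(n/d)$. Relative error $\epsilon$ then requires additive accuracy of order $\epsilon/d$, and the bound stated in [1] becomes $O(d^5/\epsilon^4)$. Using one absorbing walk per sample still gives only $O(d^3/\epsilon^2)$.

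We show that the correct order is $d\log d/\epsilon^2$ for opinions of constant variance. On general graphs, $d$ is replaced by a known bound $\kappa$ on the normalized condition number. Our contributions are the following.

- **An exact segment sampler.** We grow a random walk segment by repeated doubling, with a rejection test after each step. A surviving segment is distributed exactly in proportion to its squared sum. For reversible chains with nonnegative autocovariances, each survivor of length $T$ costs $O(T\log T)$ expected walk steps, counting all rejected attempts (Theorem 4.1).
- **Quadratic forms.** Given random walk access to a symmetric diagonally dominant (SDD) matrix $\mathbf M$ and sampling access to $b$ in its range, we estimate $b^\top\mathbf M^+b$ to relative error in time $\widetilde O(\kappa/\epsilon^2)$. The vector $b$ may be dense and have mixed signs (Theorem 5.1 and Corollary 5.2).
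- **Opinion-based quantities.** For opinions in $[0,1]$ with variance at least a known constant, we obtain the classification below. The lower bounds hold for $\kappa\ge32$, $\epsilon\le1/20$ and suitable arbitrarily large $n$, even if the graph is known in advance.

| Quantity | Worst-case cost of relative error $\epsilon$ | Proved in |
|---|---|---|
| P-D index | $\Theta(\kappa\log\kappa/\epsilon^2)$ | Theorems 5.3, 6.3 |
| Polarization | $\widetilde\Theta(\kappa^2/\epsilon^2)$ | Theorems 5.4, 6.4 |
| Disagreement, internal conflict | $\Omega(n)$ | Section 6.3 |
| Controversy, disagreement-controversy | additive estimates suffice | Section 6.3 |

In our bounds, a tilde hides factors polylogarithmic in $\kappa/\epsilon$ only.

## 2 Related Work

Xu, Bao and Zhang [5] compute the FJ quantities in nearly linear time using Laplacian solvers. For additive error $\epsilon n$, the algorithm of [6] takes time $\kappa^3\epsilon^{-4}$ up to logarithmic factors. The partial rooted forest method of [1] has a stated bound of $O(r\epsilon^{-4})$, with $r$ at most the average degree. Feng, Li and Peng [8] estimate a single opinion to additive error in time linear in the maximum degree, and show that this dependence is necessary.

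Andoni, Krauthgamer and Pogrow [9] introduced sublinear solvers for one coordinate of an SDD system. Kwok, Wei and Yang [10] estimate linear functionals of the solution. Their general relative-error bound requires nonnegative vectors, which excludes centered opinions. Effective resistance is the quadratic form for a vector with two nonzero entries, and Cui, Wei and Yang [11] give nearly optimal query bounds for estimating it to additive error. We are not aware of an earlier dimension-independent relative-error bound that is nearly linear in $\kappa$ for general $b$.

Several of our ingredients are known:

- Signed matrices are handled by Gremban's double cover [12].
- Squared segment sums are the batch means statistic [13], and combining two lengths to cancel bias is the flat-top window of [14].
- Doubling in a random direction appears in slice sampling and the No-U-Turn sampler [15, 16].
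- Tang [17] uses a Cauchy-Schwarz ratio as an acceptance probability for linear combinations of vectors.
- Sampling until a fixed number of successes is standard [18].
- Our lower bound reduces many coins to one adaptively stopped coin, as Lee and Valiant [19] do; see also [20].

The new steps are the telescoping rejection rule with its cost bound, and an information bound that holds across all bias scales simultaneously.

## 3 Preliminaries

### 3.1 Graph and Laplacian Matrix

Let $\mathcal G$ be an undirected graph on $n$ nodes with nonnegative edge weights $a_{ij}$. Write $d_i$ for the weighted degrees, $\mathbf D$ for the degree matrix and $\mathbf L$ for the Laplacian. We are given a number $\kappa\ge2$ such that
$$\mathbf I+\mathbf D\preceq\kappa(\mathbf I+\mathbf L).\tag{1}$$
The least number satisfying (1) is within a factor two of the condition number of $(\mathbf I+\mathbf D)^{-1/2}(\mathbf I+\mathbf L)(\mathbf I+\mathbf D)^{-1/2}$, the parameter used in [6].

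### 3.2 Friedkin-Johnsen Model

Internal opinions $s\in[0,1]^n$ produce expressed opinions $z=\mathbf\Omega s$, where $\mathbf\Omega=(\mathbf I+\mathbf L)^{-1}$ is the forest matrix. It satisfies $\mathbf\Omega\mathbf 1=\mathbf 1$. Let $\bar s$ be the mean opinion and $x=s-\bar s\mathbf 1$. Polarization, disagreement and the P-D index are
$$P=\|\mathbf\Omega x\|^2,\qquad D=z^\top\mathbf Lz,\qquad\mathcal I=P+D=x^\top\mathbf\Omega x.$$
The remaining quantities in [1] are internal conflict $\|z-s\|^2$, controversy $\|z\|^2=P+n\bar s^2$, and disagreement-controversy $s^\top z=\mathcal I+n\bar s^2$.

For unweighted graphs, $\mathbf\Omega_{ii}\le2/(2+d_i)$ [7]. Independent, identically distributed opinions give $\mathbb E\,\mathcal I\le\operatorname{tr}\mathbf\Omega$, which yields the bound $O(n/d)$ quoted above.

We use the query model of [6]. In unit time an algorithm can draw a uniform node, read $s_i$ or $d_i$, or draw a neighbor $j$ of $i$ with probability $a_{ij}/d_i$. Real arithmetic and biased coin flips also take unit time.

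> **Problem 1 (Relative-Error Estimation).** Given $\kappa$, a number $\sigma>0$ with $\|x\|^2\ge\sigma^2n$, and $\epsilon\in(0,1/2)$, estimate a specified quantity within a factor $1\pm\epsilon$, with probability at least $2/3$.

Throughout, put $K=\kappa/\sigma^4$.

**Lemma 3.1.**

(i) Inequality (1) holds whenever $\kappa\ge1+\max_id_i$. For an unweighted graph of arboricity $\alpha\ge1$, it holds with $\kappa=3\alpha+1$.

(ii) For $\hat s\in[0,1]$, let $b=s-\hat s\mathbf 1$, $\mathcal E=b^\top\mathbf\Omega b$ and $P_b=\|\mathbf\Omega b\|^2$. Then
$$\mathcal E-\mathcal I=P_b-P=n(\hat s-\bar s)^2,\qquad\mathcal E/P_b\le n/\mathcal E\le K.$$
In particular, $\mathcal I\ge n/K$ and $P\ge n/K^2$.

*Proof.* (i) The first claim follows from $\mathbf L\succeq0$. For the second, orient the edges so that every out-degree is at most $\alpha$. Using $y_j^2\le2y_i^2+2(y_i-y_j)^2$, we get
$$y^\top\mathbf Dy=\sum_{i\to j}(y_i^2+y_j^2)\le3\alpha\|y\|^2+2y^\top\mathbf Ly.$$

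(ii) The identities follow from $\mathbf\Omega\mathbf 1=\mathbf 1$ and $x\perp\mathbf 1$. Since opinions lie in $[0,1]$, inequality (1) gives
$$x^\top(\mathbf I+\mathbf L)x\le\mathbf 1^\top(\mathbf I+\mathbf D)\mathbf 1\le\kappa n.$$
By Cauchy-Schwarz, $\|x\|^4\le\mathcal I\cdot\kappa n$, so $\mathcal E\ge\mathcal I\ge n/K$. Finally, $\mathcal E^2\le\|b\|^2P_b\le nP_b$. ∎

## 4 Segment Growth Sampling

### 4.1 Random Walk Segments

Let $\mathbf W$ be a finite Markov chain, reversible with respect to a positive measure $\mu$ that need not be normalized. Let $f$ be a nonzero real function on its states. For a *segment* $w=(v_1,\dots,v_T)$, define
$$\mu(w)=\mu(v_1)\prod_{t<T}\mathbf W(v_t,v_{t+1}),\qquad S(w)=\sum_{t=1}^Tf(v_t),\qquad\varphi(w)=\frac{S(w)^2}{T}.$$
Reversing a segment preserves its weight $\mu(w)$. We write $\mu[F]=\sum_w\mu(w)F(w)$, where the sum is over segments of the length under discussion.

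Let $c_t=\langle f,\mathbf W^tf\rangle_\mu$. In this section we assume $c_t\ge0$ for all $t$. Then
$$u_T:=\mu[\varphi]=c_0+2\sum_{t\ge1}(1-t/T)_+\,c_t\tag{2}$$
is positive and nondecreasing in $T$.

A *source with normalizer $B$* is a routine that returns each state $v$ with probability $\mu(v)f(v)^2/B$, and otherwise fails. The number $B$ is known.

### 4.2 Sampling by Doubling

Averaging $\varphi$ over independent segments can be slow, because much of $u_T$ may come from rare segments with large sums. We therefore abandon unpromising segments early. If $w$ is the concatenation of $w_1$ and $w_2$, Cauchy-Schwarz gives
$$\varphi(w)\le\varphi(w_1)+\varphi(w_2).$$
The ratio of the two sides is our acceptance probability.

**Algorithm 1: SGS$(T)$ (Segment Growth Sampling)**

1. If $T=1$, return the outcome of the source. Otherwise let $T_1=\lfloor T/2\rfloor$ and $T_2=\lceil T/2\rceil$.
2. Choose $i\in\{1,2\}$ with probability $T_i/T$ and let $w_i=\mathrm{SGS}(T_i)$. If that call fails, fail.
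3. If $i=1$, run the chain for $T_2$ steps from the last state of $w_1$, and let $w_2$ list the new states.
4. If $i=2$, run the chain for $T_1$ steps from the first state of $w_2$, and let $w_1$ list the new states in reverse order.
5. Return $w=w_1w_2$ with probability $\varphi(w)/(\varphi(w_1)+\varphi(w_2))$. Otherwise fail.

**Theorem 4.1.** SGS$(T)$ returns each segment $w$ of length $T$ with probability $\mu(w)\varphi(w)/(TB)$. Its success probability is therefore $p_T=u_T/(TB)$. It calls the source once and makes at most $2Tp_T\lceil\log_2T\rceil$ chain steps in expectation.

*Proof.* We use induction on $T$. For $T=1$, the claims follow from the definition of a source.

Let $T\ge2$. The forward extension turns $w_1$ into $w$ with probability $\mu(w)/\mu(w_1)$. By reversibility, the backward extension turns $w_2$ into $w$ with probability $\mu(w)/\mu(w_2)$. Hence $w$ reaches step 5 with probability
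$$\sum_{i=1}^2\frac{T_i}{T}\cdot\frac{\mu(w_i)\varphi(w_i)}{T_iB}\cdot\frac{\mu(w)}{\mu(w_i)}=\frac{\mu(w)\big(\varphi(w_1)+\varphi(w_2)\big)}{TB}.$$
Multiplying by the acceptance probability gives the output law.

Let $C_T$ be the expected number of steps. An extension takes place only after a successful recursive call, so
$$C_T=\sum_{i=1}^2\frac{T_i}{T}\big(C_{T_i}+p_{T_i}(T-T_i)\big).$$
Since $T-T_i\le2T_i$, we have $p_{T_i}(T-T_i)\le2u_{T_i}/B\le2u_T/B$. Also $\lceil\log_2T_i\rceil\le\lceil\log_2T\rceil-1$. Induction and monotonicity of $u_T$ give $C_T\le2(u_T/B)\lceil\log_2T\rceil$. ∎

The source call does not depend on the choices in step 2, so we make it first. The $O(\log T)$ overhead of the recursion is then paid only with probability $c_0/B\le Tp_T$. Only the endpoints and the sum of a segment need to be stored.

**Lemma 4.2.** Suppose a source call takes expected time $t_{\rm src}\ge1$ and a chain step takes time at most $t_{\rm step}$. Repeating SGS$(T)$ until it succeeds takes expected time
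$$O\big(t_{\rm src}\,TB/u_T+t_{\rm step}\,T\log(2T)\big).\tag{3}$$
For $\eta\in(0,1)$, one can estimate $u_T$ within a factor $1\pm\eta$, with probability at least $0.99$, in $O(\eta^{-2})$ times this expected time.

*Proof.* Bound (3) follows from Theorem 4.1 and Wald's identity. For the estimate, repeat until $H=\lceil400/\eta^2\rceil$ runs have succeeded, and let $N$ be the total number of runs. Then $\mathbb EN=H/p_T$ and $\operatorname{Var}N\le H/p_T^2$. By Chebyshev's inequality, $|Np_T/H-1|\le\eta/2$ with probability at least $0.99$. Output $TBH/N$. ∎

## 5 Fast Estimation with Relative Error

### 5.1 Diagonally Dominant Quadratic Forms

Let $\mathbf M$ be symmetric with positive diagonal and $M_{ii}\ge r_i:=\sum_{j\ne i}|M_{ij}|$. Let $b\ne0$ lie in its range, and put $\mathcal E=b^\top\mathbf M^+b$. We assume the following access.

- **(A1)** Given $i$, in unit time we can read $M_{ii}$, $r_i$ and $b_i$, or draw $j\ne i$ with probability $|M_{ij}|/r_i$ together with the sign of $M_{ij}$.
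- **(A2)** We can read numbers $\mu_i\ge2M_{ii}$ in unit time. We know $\tau\ge2$ such that every nonzero eigenvalue of $\operatorname{diag}(\mu)^{-1}\mathbf M$ is at least $1/\tau$.
- **(A3)** For a known $B$, a unit-time routine returns each $i$ with probability $b_i^2/(\mu_iB)$, and otherwise fails.

**Theorem 5.1.** Assume (A1)–(A3) and let $\epsilon\in(0,1/2)$. One can estimate $\mathcal E$ within a factor $1\pm\epsilon$, with probability at least $0.9$, in expected time
$$O\big(\epsilon^{-2}\,T\,(\log T+B/\mathcal E)\big),$$
where $T=\lceil\tau\ln(8/\epsilon)\rceil$. If $\mathbf M$ is nonsingular with nonpositive off-diagonal entries, the same holds with $T=\lceil2\tau\rceil$.

*Proof.* **The chain.** Put $\mathbf Q=\mathbf I-\operatorname{diag}(\mu)^{-1}\mathbf M$ and $f_i=b_i/\mu_i$. The states are pairs $(i,\xi)$ with $\xi=\pm1$, each of measure $\mu_i/2$. From $(i,\xi)$, the chain does one of the following:

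- It moves to $(j,-\operatorname{sgn}(M_{ij})\xi)$ with probability $|M_{ij}|/\mu_i$, for each $j\ne i$.
- It *resets*, replacing $\xi$ by a fresh uniform sign, with probability $(M_{ii}-r_i)/\mu_i$.
- It stays in place with probability $1-M_{ii}/\mu_i$.

Each kind of transition satisfies detailed balance. The transition operator sends a function $\xi g_i$ to $\xi(\mathbf Qg)_i$. We apply Section 4 to the function $\xi f_i$. Then $c_t=\langle f,\mathbf Q^tf\rangle_\mu$, and (A3) with a uniform sign is a source with normalizer $B$.

The matrix $\mathbf Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_\mu$. Its spectrum lies in $[0,1]$, because $0\preceq\mathbf M\preceq2\operatorname{diag}(\mathbf M)$. Since $f$ lies in the range of $\mathbf I-\mathbf Q$, there are $\gamma_k\ge0$ and $\rho_k\in[0,1-1/\tau]$ such that
$$c_t=\sum_k\gamma_k\rho_k^t\ge0,\qquad\mathcal E=\sum_k\frac{\gamma_k}{1-\rho_k}=\sum_{t\ge0}c_t.$$
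Consequently, for every integer $t\ge1$,
$$c_0\le\mathcal E\le\tau c_0,\qquad\sum_{t'\ge t}c_{t'}\le e^{-t/\tau}\mathcal E,\qquad u_t\le2\mathcal E.\tag{4}$$
Both choices of $T$ are at least $2\tau$, so $u_T\ge\sum_{0\le t\le T/2}c_t\ge\mathcal E/2$.

Set $\eta=\epsilon/8$. By Lemma 4.2, we can estimate $u_1=c_0$, $u_T$ and $u_{2T}$ within factors $1\pm\eta$ in the claimed time.

**General matrices.** By (2),
$$u_{2T}-\tfrac12u_T+\tfrac12u_1=c_0+\sum_{t\ge1}\Big[2\Big(1-\frac t{2T}\Big)_+-\Big(1-\frac tT\Big)_+\Big]c_t.$$
The bracket lies in $[0,1]$ and equals $1$ for $t\le T$. By (4), this expression is within $\epsilon\mathcal E/8$ of $\mathcal E$. Substituting the three estimates adds an error of at most $3.5\eta\mathcal E$. The failure probability is at most $0.03$.

**Nonsingular matrices with nonpositive off-diagonal entries.** Now $T=\lceil2\tau\rceil$, and we estimate the long-range covariances by extending accepted segments.

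For $j\ge1$, consider a segment of length $(j+1)T$ with its resets recorded. Let $Z$ and $Z'$ be the sums over its first and last $T$ states. Let $A$ be the event that no reset occurs in the $\ell=(j-1)T+1$ steps from position $T$ to position $jT+1$. Put $\Gamma_j=\mu[ZZ']\ge0$. Summing $c_{|t-t'|}$ over $1\le t\le T$ and all integers $t'$ gives
$$T(2\mathcal E-c_0)=Tu_T+2\sum_{j\ge1}\Gamma_j.\tag{5}$$

Let $g_i$ and $h_i$ be the expectations of $S$ and $|S|$ for a segment of length $T$ started at $(i,+1)$. Given the state at position $T$, the first block read backward is a segment started from that state. Under the present assumption, steps without a reset preserve the sign and have transition matrix $\mathbf Q$, whose norm is at most $1-1/\tau$. Therefore
$$\Gamma_j=\langle g,\mathbf Q^\ell g\rangle_\mu=\mu[ZZ'\mathbb 1_A],\qquad\mu[|ZZ'|\mathbb 1_A]=\langle h,\mathbf Q^\ell h\rangle_\mu\le e^{-2(j-1)}Tu_T.\tag{6}$$
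The last inequality uses $\|h\|_\mu^2\le\mu[S^2]=Tu_T$.

Define $X_j=2ZZ'\mathbb 1_A/(Z^2+Z'^2)\in[-1,1]$, with $0/0=0$. Reversal exchanges $Z$ and $Z'$ and preserves both $A$ and the measure. Hence
$$\mu[Z^2X_j]=\mu[ZZ'\mathbb 1_A],\qquad\mu[Z^2|X_j|]=\mu[|ZZ'|\mathbb 1_A].\tag{7}$$

Draw a first block by repeating SGS$(T)$ until it succeeds. Its law has density $Z^2/(Tu_T)$ with respect to $\mu$. Independently choose $j\ge1$ with probability $2^{-j}$, extend the block by $jT$ steps, and set $Y=2^jX_j$. The extension takes $2T$ steps in expectation. Equations (5)–(7) give
$$2\mathcal E=u_1+u_T(1+2\,\mathbb EY),\qquad\mathbb EY\ge0,\qquad\mathbb EY^2\le\sum_{j\ge1}2^je^{-2(j-1)}<3.$$
The average of $\lceil300/\eta^2\rceil$ independent copies is within $\eta$ of $\mathbb EY$ with probability at least $0.99$. By (3), drawing them takes the claimed time.

Substitute this average and the estimates of $u_1$ and $u_T$. With probability at least $0.97$, the error in $2\mathcal E$ is at most $2\eta\mathcal E+2\eta(1+\eta)u_T\le8\eta\mathcal E$. ∎

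**Corollary 5.2.** Assume (A1). Suppose we know $\sum_ib_i^2/M_{ii}$ and can draw $i$ in proportion to $b_i^2/M_{ii}$ in unit time. Suppose also that the nonzero eigenvalues of $\operatorname{diag}(\mathbf M)^{-1}\mathbf M$ are at least $1/\kappa$, for a known $\kappa\ge2$.

Then $b^\top\mathbf M^+b$ can be estimated within a factor $1\pm\epsilon$, with probability at least $0.9$, in expected time $\widetilde O(\kappa/\epsilon^2)$. If $\mathbf M$ is nonsingular with nonpositive off-diagonal entries, the time is $O(\kappa\log\kappa/\epsilon^2)$.

*Proof.* Take $\mu_i=2M_{ii}$, $\tau=2\kappa$ and $B=c_0\le\mathcal E$ in Theorem 5.1. ∎

### 5.2 The Polarization-Disagreement Index

The FJ query model provides only uniform node samples. Scaling by the degrees alone would make the source reject too often. We instead use
$$\mathbf M=\mathbf I+\mathbf L,\qquad\mu_i=2(\kappa+1+d_i),\qquad\tau=4\kappa,\qquad B=\frac n{2\kappa}.\tag{8}$$
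The query model gives (A1). Condition (A2) holds because (1) implies $\operatorname{diag}(\mu)\preceq4\kappa\mathbf M$. For $b\in[-1,1]^n$, we implement (A3) by drawing a uniform node $i$ and keeping it with probability $2\kappa b_i^2/\mu_i\le1$.

**Algorithm 2: SG-PD (Segment Growth for the P-D Index)**

1. Let $\hat s$ be the average of $\lceil30K/\epsilon\rceil$ uniformly sampled opinions.
2. Apply Theorem 5.1 to $b=s-\hat s\mathbf 1$, with parameters (8) and accuracy $\epsilon/3$. Return its estimate.

**Theorem 5.3.** Given $\kappa$ satisfying (1) and a lower bound $\sigma^2$ on the variance of $s\in[0,1]^n$, SG-PD solves Problem 1 for $\mathcal I$ in expected time
$$O\big(\kappa\,\epsilon^{-2}(\log\kappa+\sigma^{-4})\big).$$

*Proof.* By Lemma 3.1, $\mathbb E[n(\hat s-\bar s)^2]\le\epsilon n/(30K)\le\epsilon\mathcal I/30$. Markov's inequality gives $\mathcal I\le\mathcal E\le(1+\epsilon/3)\mathcal I$ with probability at least $0.9$. The output is therefore within a factor $1\pm\epsilon$ of $\mathcal I$ with probability at least $0.8$.

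The matrix $\mathbf I+\mathbf L$ is nonsingular with nonpositive off-diagonal entries, so $T=O(\kappa)$. For every value of $\hat s$, we have $TB/\mathcal E=O(n/\mathcal E)=O(K)$. This gives the time bound. ∎

For constant $\sigma$, the time on an unweighted graph of known arboricity $\alpha\ge1$ is thus $O(\alpha\log(2\alpha)/\epsilon^2)$, whatever its size and maximum degree.

### 5.3 Polarization

Polarization can be much smaller than the index. To estimate it, we apply SGS to a second chain whose states are themselves segments.

**Theorem 5.4.** Under the assumptions of Theorem 5.3, Problem 1 for $P$ can be solved in expected time $O(K^2\epsilon^{-2}\log^3(K/\epsilon))$, where $K=\kappa/\sigma^4$.

*Proof.* Let $\hat s$ be the average of $\lceil100K^2/\epsilon\rceil$ uniformly sampled opinions, and let $b=s-\hat s\mathbf 1$. By Lemma 3.1 and Markov's inequality, $P\le P_b\le(1+\epsilon/10)P$ with probability at least $0.9$. The rest of the proof holds for every $\hat s$.

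**Truncation.** Use the chain of Theorem 5.1 with parameters (8), and put $T=\lceil\tau\ln(20K/\epsilon)\rceil$. Let $y=\mathbf\Omega b=\sum_{t\ge0}\mathbf Q^tf$. The vector of expected segment sums is $g=\sum_{t<T}\mathbf Q^tf$, and $\|y-g\|_\mu\le e^{-T/\tau}\|y\|_\mu$. Since $\mu_i\ge2\kappa$ and $\|y\|_\mu^2\le\tau y^\top\mathbf My=\tau\mathcal E$,
$$\|y-g\|^2\le2e^{-2T/\tau}\mathcal E\le2Ke^{-2T/\tau}P_b\le(\epsilon/20)^2\|y\|^2.$$
Thus $\|g\|^2$ is within a factor $1\pm\epsilon/9$ of $P_b$.

**The second chain.** Its states are the segments $w$ of length $T$ with $\mu(w)>0$. A step keeps the first state of $w$ and redraws the rest, in time $O(T)$. This chain is reversible with respect to $\mu(w)$.

Take the function $F(w)=S(w)/\sqrt{\mu_i}$, where $i$ is the first node of $w$. Primes will denote quantities of this chain. Successive states are conditionally independent given their common start, so
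$$c'_t=\|g\|^2\quad(t\ge1),\qquad\|g\|^2\le c'_0\le\frac{Tu_T}{2\kappa}\le\frac{T\mathcal E}{\kappa}.$$
To obtain a source, run SGS$(T)$ once on the first chain and keep its output with probability $2\kappa/\mu_i$. By Theorem 4.1, this source has normalizer $B'=T^2n/(4\kappa^2)$ and expected time $O(1+\kappa\mathcal E\log T/n)$.

By (2), $u'_R=c'_0+(R-1)\|g\|^2$. Choose $R=\lceil2TK/\kappa\rceil$. Since $\|g\|^2\ge P_b/2\ge\mathcal E/(2K)$, we have $c'_0\le R\|g\|^2$. Hence
$$\|g\|^2=\frac{u'_{2R}-u'_R}{R},\qquad R\|g\|^2\le u'_R\le2R\|g\|^2,\qquad u'_{2R}\le3R\|g\|^2.$$
Estimate $u'_R$ and $u'_{2R}$ by Lemma 4.2 with $\eta=\epsilon/50$. This gives $\|g\|^2$ within a factor $1\pm\epsilon/10$. The three errors together are at most $\epsilon$, and the success probability is at least $0.88$.

**Running time.** By (3), the expected time is
$$O\Big(\epsilon^{-2}\Big[\frac{T^2}{\kappa^2}\Big(\frac n{P_b}+\frac{\kappa\mathcal E}{P_b}\log T\Big)+TR\log R\Big]\Big).$$
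Substituting $n/P_b\le K^2$, $\mathcal E/P_b\le K$ and $\kappa\le K$ finishes the proof. ∎

## 6 Lower Bounds

### 6.1 Hard Instances

Fix an even integer $d\ge32$, an accuracy $\epsilon\le1/20$ and an integer $N\ge20d^2/\epsilon^2$. Let $\mathcal G_{d,N}$ consist of $N$ pairs of cliques, all disjoint and each on $d$ nodes. Inequality (1) holds with $\kappa=d$. The algorithm knows the graph, and we count only opinion queries.

Each pair carries a sign vector $\xi\in\{\pm1\}^d$. Its first clique has opinions $(1+\xi_i)/2$ and its second has opinions $(1-\xi_i)/2$. Every instance therefore has mean $1/2$ and variance $1/4$.

On a clique, $\mathbf\Omega$ has eigenvalue $1$ on constants and $1/(d+1)$ on their orthogonal complement. With $S=\sum_i\xi_i$, a pair contributes
$$\frac{d+S^2}{2(d+1)}\ \text{ to }\mathcal I,\qquad\frac12\Big(\frac{S^2}d+\frac{d-S^2/d}{(d+1)^2}\Big)\ \text{ to }P.\tag{9}$$
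Both contributions lie in $[0,d/2]$.

We draw the sign vectors independently from a law $\pi_\theta$, where $\theta$ is either $1$ or $\theta_1=1+20\epsilon\le2$. The *transcript* of an algorithm consists of its random choices and the answers it receives.

**Lemma 6.1.** Suppose the mean contributions $e_\theta$ of a pair satisfy $e_1\ge1/(2d)$ and $e_{\theta_1}\ge(1+6\epsilon)e_1$. For any algorithm solving Problem 1 for that quantity on all these instances, the Kullback-Leibler divergence of the transcript law under $\theta=1$ from that under $\theta_1$ is at least $2/25$.

*Proof.* A contribution has variance at most $de_\theta/2$. By Chebyshev's inequality, the total is within a factor $1\pm\epsilon$ of $Ne_\theta$ except with probability $d^2/(N\epsilon^2)\le1/20$.

Since $(1+\epsilon)^2<(1+6\epsilon)(1-\epsilon)^2$, thresholding the output identifies $\theta$ with probability at least $3/5$ under either law. The total variation distance is thus at least $1/5$, and Pinsker's inequality gives the claim. ∎

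### 6.2 The Polarization-Disagreement Index

We hide biased cliques at $\Theta(\log d)$ scales, each contributing equally to the index. Let $k=\lfloor\log_4(d/8)\rfloor\ge1$. For $1\le j\le k$, put
$$\beta_j=\tanh(2^{-j}),\qquad q_j=\frac1{kd\beta_j^2},\qquad q=\sum_jq_j.$$
Since $0.9\cdot2^{-j}\le\beta_j\le1/2$, we have $q\le2\cdot4^k/(kd)\le1/(4k)$.

Under $\pi_\theta$, a pair receives bias $\beta_j$ with probability $\theta q_j$ and bias $0$ with probability $1-\theta q\ge1/2$. Its signs are then independent, with mean equal to the bias.

Let $\mathbb E_*$ denote expectation for independent fair signs. Define
$$\Lambda_j(t)=\prod_{i\le t}(1+\beta_j\xi_i),\qquad U(t)=\sum_jq_j\Lambda_j(t).$$
The likelihood ratio of the first $t$ signs under $\pi_\theta$, relative to fair signs, is $\mathcal L_\theta(t)=1+\theta(U(t)-q)$.

The next lemma is proved in the Appendix. Its factor $1/k$ arises because each query can make substantial progress on only a bounded number of scales.

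**Lemma 6.2.** Every stopping time $\zeta\le d$ for the signs satisfies
$$\mathbb E_*\frac{(U(\zeta)-q)^2}{1+U(\zeta)}\le\frac{254}{kd}\,\mathbb E_*\zeta.$$

**Theorem 6.3.** With $d,\epsilon,N$ as in Section 6.1, any algorithm solving Problem 1 for $\mathcal I$ on $\mathcal G_{d,N}$ with $\sigma=1/2$ makes $\Omega(d\log d/\epsilon^2)$ expected opinion queries on some input. The bound $O(\kappa\log\kappa/\epsilon^2)$ in Corollary 5.2 is also optimal in the worst case.

*Proof.* The mean squared bias is $\theta/d$, so $\mathbb ES^2=d+(d-1)\theta$. By (9),
$$e_\theta=\frac{2d+(d-1)\theta}{2(d+1)},\qquad\frac{e_{\theta_1}}{e_1}=1+20\epsilon\,\frac{d-1}{3d-1}\ge1+6\epsilon.$$
Lemma 6.1 therefore applies.

We may assume that no sign is queried twice. By exchangeability, the transcript law is unchanged if the $i$th query to a pair is answered using $\xi_i$. Let $\zeta_r$ be the number of signs read in pair $r$. Likelihoods factor over the pairs, so the divergence equals
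$$\sum_{r=1}^N\mathbb E_{\theta=1}\ln\frac{\mathcal L_1^{(r)}(\zeta_r)}{\mathcal L_{\theta_1}^{(r)}(\zeta_r)}.$$

Fix $r$, and condition on the algorithm's random choices and on all signs of the other pairs. Then $\zeta=\zeta_r$ is a stopping time for the signs of pair $r$, whose law is unaffected. At time $\zeta$, both likelihood ratios have $\mathbb E_*$-mean one, and $\mathcal L_{\theta_1}\ge(1+U)/2$. Using $\ln a\le a-1$ and Lemma 6.2, the conditional value of the $r$th term is
$$\mathbb E_*\Big[\mathcal L_1\ln\frac{\mathcal L_1}{\mathcal L_{\theta_1}}\Big]\le\mathbb E_*\frac{(\mathcal L_1-\mathcal L_{\theta_1})^2}{\mathcal L_{\theta_1}}\le2(20\epsilon)^2\,\frac{254}{kd}\,\mathbb E_*\zeta.$$
Moreover, $\mathbb E_*\zeta\le2\,\mathbb E_{\pi_1}\zeta$ because $\mathcal L_1\ge1/2$.

Removing the conditioning and summing over $r$, the divergence is at most $O(\epsilon^2/(kd))$ times the expected number of queries under $\theta=1$. By Lemma 6.1, that number is $\Omega(kd/\epsilon^2)$.

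For Corollary 5.2, take $\mathbf M=\mathbf I+\mathbf L$ and $b=s-\frac12\mathbf 1$, so that $b^\top\mathbf M^{-1}b=\mathcal I$ and $\kappa=d$. Every $b_i^2/M_{ii}$ equals $1/(4d)$. The sampling access therefore reveals nothing about the signs, and the same lower bound applies. ∎

### 6.3 The Other Quantities

**Theorem 6.4.** With $d,\epsilon,N$ as in Section 6.1, any algorithm solving Problem 1 for $P$ on $\mathcal G_{d,N}$ with $\sigma=1/2$ makes $\Omega(d^2/\epsilon^2)$ expected opinion queries on some input.

*Proof.* Let $\pi_\theta$ give the all-ones vector with probability $\theta/d^2$, and a fixed vector of sum zero otherwise. Put $a=d/(d+1)^2$. By (9),
$$2e_\theta=a+\theta(d-a)/d^2.$$
Here $e_1\ge1/(2d)$. Since $(d-a)/d^2\ge a$, we also have $e_{\theta_1}\ge(1+10\epsilon)e_1$, so Lemma 6.1 applies.

Reveal the whole sign vector of a pair when it is first queried. This can only increase the divergence. Each newly queried pair contributes the divergence between Bernoulli laws with means $1/d^2$ and $\theta_1/d^2$, which is at most $2(20\epsilon)^2/d^2$. The chain rule and Lemma 6.1 give the bound. ∎

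Disagreement and internal conflict admit no sublinear relative-error algorithm, even for $\kappa=2$ and constant variance. Take a perfect matching in which half of the edges have both opinions $0$ and the others have both opinions $1$. Both quantities vanish, and flipping any one opinion makes both positive. A correct algorithm must therefore read each opinion with probability at least $1/3$.

Controversy and disagreement-controversy are both at least $n\bar s^2\ge n\sigma^4$, because the variance of opinions in $[0,1]$ is at most their mean. For these two quantities, the additive algorithms of [1, 6] already give relative error when $\sigma$ is constant.

## 7 Conclusions

For undirected networks with a known condition bound $\kappa$ and opinions of constant variance, relative-error estimation of the P-D index has worst-case complexity $\Theta(\kappa\log\kappa/\epsilon^2)$. Polarization alone is harder by a factor of about $\kappa$. The same sampler estimates general SDD quadratic forms in time nearly linear in the condition number, given sampling access to the vector.

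The results have limitations. The lower bounds use networks that are large compared with $\kappa$ and $1/\epsilon$, and we have not optimized the dependence on $\sigma$. For singular matrices, or matrices with positive off-diagonal entries, the upper bound has extra factors polylogarithmic in $1/\epsilon$. The backward extension relies on reversibility, so directed networks are not covered. We have not evaluated the algorithms experimentally.

## Appendix: Proof of Lemma 6.2

At time $\zeta$, write $U-q=U_1+U_2$, where
$$U_1=\sum_jq_j\big(\min\{\Lambda_j,4\}-1\big),\qquad U_2=\sum_jq_j(\Lambda_j-4)_+.$$
Since $0\le U_2\le U$,
$$\frac{(U-q)^2}{1+U}\le2U_1^2+2U_2.\tag{10}$$

**Small likelihood ratios.** For $a>0$,
$$a-1-\ln a=\int_1^a\frac{v-1}{v}\,dv\ge\frac{(\min\{a,4\}-1)^2}{8}.$$
Under fair signs, $\Lambda_j$ is a martingale of mean one. The increments of $-\ln\Lambda_j$ have mean $-\frac12\ln(1-\beta_j^2)\le\beta_j^2$. Optional stopping therefore gives
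$$\mathbb E_*\big(\min\{\Lambda_j(\zeta),4\}-1\big)^2\le8\beta_j^2\,\mathbb E_*\zeta.$$
By Cauchy-Schwarz, $\sum_jq_j\beta_j^2=1/d$ and $q\le1/(4k)$,
$$\mathbb E_*U_1^2\le q\sum_j8q_j\beta_j^2\,\mathbb E_*\zeta\le\frac2{kd}\,\mathbb E_*\zeta.\tag{11}$$

**Active scales.** Call $j$ *active* at time $t$ if $2<\Lambda_j(t)<10$. We claim that at most five indices are active at any time.

Let $S_t=\sum_{i\le t}\xi_i$ and $\lambda=2^{-j}$. Then
$$\ln\Lambda_j(t)=\lambda S_t-t\ln\cosh\lambda,\qquad\lambda^2/3\le\ln\cosh\lambda\le\lambda^2/2.$$
If $j$ is active, then $t\ge1$, $S_t>0$ and $(\ln2)/S_t<\lambda<3S_t/t$. If also $\lambda\le S_t/t$, then $\ln\Lambda_j(t)\ge\lambda S_t/2$, so $\lambda<(2\ln10)/S_t$. Thus every active $\lambda$ lies in
$$\Big(\frac{\ln2}{S_t},\frac{2\ln10}{S_t}\Big)\cup\Big(\frac{S_t}t,\frac{3S_t}t\Big).$$
The ratios of the endpoints are less than $8$ and $4$, respectively. The intervals therefore contain at most three and two powers of $2$, which proves the claim.

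**Large likelihood ratios.** Define
$$\psi(a)=\begin{cases}0,&a\le3,\\(a-3)^2/4,&3\le a\le5,\\a-4,&a\ge5.\end{cases}$$
Then $\psi(a)\ge(a-4)_+$, $\psi(1)=0$, and $\psi'$ is $\frac12$-Lipschitz. Given $\Lambda_j(t)=a$, the expected next increment of $\psi(\Lambda_j)$ is
$$\frac{\psi(a+\beta_ja)+\psi(a-\beta_ja)}2-\psi(a)\le\frac{\beta_j^2a^2}4.$$
Since $\beta_j\le1/2$, this increment vanishes when $a\le2$ or $a\ge10$. It is at most $25\beta_j^2$ when $j$ is active. Using $q_j\beta_j^2=1/(kd)$, we obtain
$$\mathbb E_*U_2\le\frac{25}{kd}\,\mathbb E_*\sum_{t<\zeta}\#\{j\text{ active at time }t\}\le\frac{125}{kd}\,\mathbb E_*\zeta.\tag{12}$$
Combining (10), (11) and (12) proves the lemma. ∎
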